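\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{strategy}{Strategy}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hf}{\hat{f}}

\title{A Short Proof of the Equivalence Between Agnostic Selective Classification, Active Learning and the Disagreement Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pointwise-competitive selective classifier may decline to label a point, but every label it does give must be the label of the best hypothesis in the class. Gelbhart and El-Yaniv proved that three properties of an agnostic learning problem are equivalent: (i) such a classifier can be learned with a fast rejection rate; (ii) the disagreement coefficient is polylogarithmic; (iii) the active learner Active-ILESS achieves exponential speedup.

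We give a short proof of this theorem, for the same algorithms. The upper bounds come from iterating one increasing function. Both converses come from one union bound over three events, because the query rule of the active learner is itself pointwise-competitive. The proof needs no auxiliary batch algorithm and no lower-tail estimate for the number of queries.
\end{abstract}

\noindent\textbf{Keywords:} selective classification, active learning, disagreement coefficient, pointwise-competitive, agnostic learning

\section{Introduction}

In \textbf{selective classification} a predictor is allowed to abstain. It is \emph{pointwise-competitive} if, wherever it answers, it agrees with every risk minimizer $f^*$ of the hypothesis class. Always abstaining meets this requirement, so the question is how little abstention suffices. El-Yaniv and Wiener studied this question for noiseless labels \cite{EW10} and later in the agnostic setting, where their strategy LESS was analyzed under a Bernstein condition \cite{WE15}. Gelbhart and El-Yaniv \cite{GE} dispensed with that condition using a variant called ILESS. They call a rejection rate \emph{fast} if, after $m$ examples, it is at most $R(f^*)+1/m$ up to logarithmic factors.

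In stream-based \textbf{active learning} the learner sees unlabeled points and chooses which labels to request. Disagreement-based learners request a label when their surviving hypotheses disagree on it. They include CAL \cite{CAL}, its agnostic successors \cite{BBL,DHM,Hsu}, and the Active-ILESS algorithm of \cite{GE}. Their label complexity is usually bounded through Hanneke's \textbf{disagreement coefficient} \cite{Han07,Han14}. For noiseless labels, the relations between abstention, label complexity and this coefficient were worked out in \cite{EW12,Han12,WHE}.

The main theorem of \cite{GE} is the agnostic equivalence shown in Figure~\ref{fig}.\footnote{All comparisons and section numbers refer to the 2017 arXiv version of \cite{GE}. We know of no proof of the agnostic equivalence other than that of its authors.} In the original proof, the upper bounds rest on expanding the nested radicals in the radius of ILESS. The converse for selective classification conditions on a random test point and a distribution that depends on it. The converse for active learning introduces a third algorithm, Batch-ILESS, and recovers its rejection mass from a label count by inverting a Chernoff bound.

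Our first simplification is to write the confidence bounds as $R\le\varphi(\hR)$ and $\hR\le\varphi(R)$ for one increasing function $\varphi$. The threshold of ILESS is then exactly $\varphi(\varphi(\min\hR))$. Both correctness and the rejection bound follow from monotonicity, in one line each.

Our second simplification is to prove the converse \emph{in expectation}. Three events account for every way of answering at a point of disagreement, which bounds the expected rejection mass from below. The expected number of queries of Active-ILESS is a sum of such expected masses. The converse for active learning therefore follows by linearity, and the reduction through Batch-ILESS disappears.

Several ingredients are borrowed. Choosing a separate witness hypothesis for each point of disagreement is due to Hanneke \cite[Lemma~47]{Han12}, and \cite{GE} combines it with a change of labels. Balcan, Blum, Hanneke and Sharma \cite[Theorem~3.6]{BBHS} use a pointwise union bound of the same kind as ours for learning under data poisoning. That inferred labels can only favor $f^*$ is the principle behind \cite{DHM,Hsu} and is also used in \cite{GE}. Counting queries through fixed disagreement regions is standard \cite{Han14}.

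\begin{figure}[ht]
\[
\boxed{\begin{array}{c}\text{fast }R^*\\ \text{rejection rate}\end{array}}
\begin{array}{c}\xrightarrow{\ \text{Section \ref{sec:sel}}\ }\\ \xleftarrow[\ \text{Section \ref{sec:iless}}\ ]{}\end{array}
\boxed{\begin{array}{c}\text{polylogarithmic}\\ \text{disagreement coefficient}\end{array}}
\begin{array}{c}\xrightarrow{\ \text{Section \ref{sec:up}}\ }\\ \xleftarrow[\ \text{Section \ref{sec:down}}\ ]{}\end{array}
\boxed{\begin{array}{c}R^*\text{ exponential}\\ \text{speedup}\end{array}}
\]
\caption{The four implications of Theorem~\ref{thm:main}.}\label{fig}
\end{figure}

\section{Definitions}

Fix a class $\cF$ of functions $\cX\to\{\pm1\}$ with VC dimension $1\le d<\infty$. We make the usual measurability assumptions. For a distribution $P$ on $\cX\times\{\pm1\}$ with marginal $P_X$, the risk of $f$ is $R(f)=\Pr\{f(X)\ne Y\}$. We write $f^*$ for a minimizer of $R$ over $\cF$, not necessarily unique, and put $\nu=R(f^*)$. Given a sample, $\hR$ is the empirical risk and $\hf$ is any minimizer of $\hR$.

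For $G\subseteq\cF$, let $\DIS(G)$ be the set of points on which two members of $G$ differ, and let $\Delta G=P_X(\DIS(G))$. The ball around $f^*$ and the \emph{disagreement coefficient} of $f^*$ are
\[
B(f^*,r)=\{f\in\cF: P_X(f\neq f^*)\le r\},\qquad
\theta(r)=\sup_{s>r}\frac{\Delta B(f^*,s)}{s}.
\]
The triangle inequality gives
\begin{equation}\label{eq:tri}
R(f)-\nu\;\le\;P_X(f\ne f^*)\;\le\;R(f)+\nu .
\end{equation}

A \emph{selective classifier} $(f,g)$ answers $f(x)$ if $g(x)=1$ and abstains if $g(x)=0$. Its \emph{rejection mass} is $1-\Phi=P_X(g=0)$. A \emph{PCS learner} receives an i.i.d.\ sample and $\delta\in(0,1)$. For every distribution that has a risk minimizer, it must return a pointwise-competitive selective classifier with probability at least $1-\delta$. For an active learner, $N_m$ denotes the number of labels requested among the first $m$ points.

A \emph{polylog} is a function $p(u)=c\ln^k(e+u)$ with $c,k\ge0$. Since $\cF$ is fixed, $c$ may depend on $d$. Now fix $P_X$ and $f^*\in\cF$. Let $\cP$ be a nonempty family of distributions with marginal $P_X$, under each of which $f^*$ minimizes the risk.

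\begin{defi}[Fast rate and exponential speedup]
Let $C\in[0,1]$ be a random cost incurred by a learner run on $m$ examples with confidence parameter $\delta$. We call $C$ \emph{fast} if there are polylogs $p_1,p_2$ such that for all $P\in\cP$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fast}
C\;\le\;p_1\Big(\frac1{\nu+1/m}\Big)\,\nu+\frac{p_2(m/\delta)}{m}.
\end{equation}
A selective learner has a \textbf{fast $R^*$ rejection rate} if $1-\Phi$ is fast. An active learner has \textbf{$R^*$ exponential speedup} if $N_m/m$ is fast.
\end{defi}

The two algorithms in the theorem are given below as Strategies~\ref{str:iless} and~\ref{str:active}.

\begin{theorem}[Gelbhart and El-Yaniv]\label{thm:main}
Let $\nu_0$ be the infimum of $R(f^*)$ over $\cP$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some PCS learner has a fast $R^*$ rejection rate.
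\item[(ii)] There is a polylog $p$ with $\theta(r)\le p(1/r)$ for all $r>\nu_0$.
\item[(iii)] Active-ILESS has $R^*$ exponential speedup.
\end{enumerate}
When they hold, ILESS is a learner as in (i). In each implication, the resulting polylogs depend only on $d$ and the assumed polylogs.
\end{theorem}

If $\cP$ consists of all distributions with marginal $P_X$ for which $f^*$ is optimal, then $\nu_0=0$, and this is the main equivalence of \cite{GE}. If $\cP$ is a single distribution, it is the version above the noise level in \cite[Sections~7 and~8]{GE}. When $\nu_0>0$, (ii) extends to $r=\nu_0$, since $\theta(\nu_0)=\sup_{r>\nu_0}\theta(r)$.

\section{Convergence Bounds}

For a sample size $n$ and a confidence parameter $\delta$, put\footnote{In \cite{GE}, $n$ appears in place of $\max\{n,d\}$. The resulting algorithms coincide for $n\ge d/2$, since for $d/2\le n<d$ both formulas give $a>1$ and nothing is discarded. For $n<d/2$ the form of Sauer's lemma behind the formula does not apply, and the original logarithm can be negative. Our convention discards nothing in that range.}
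\[
a=a(n,\delta)=\frac{4d}{n}\ln\frac{16e\max\{n,d\}}{d\delta},
\qquad
\varphi(u)=u+a+\sqrt{au}.
\]
Then $1/n<a\le(4d/n)\ln(16en/\delta)$. The function $\varphi$ is increasing, and $\varphi^j$ denotes its $j$th iterate.

Like \cite{GE}, we start from the classical relative deviation bound of Vapnik and Chervonenkis (see \cite{AST,DHM}). It is quoted without proof there. For completeness, Appendix~\ref{app:vc} proves the form we use.

\begin{lemma}\label{lem:vc}
With probability at least $1-\delta$ over $n$ i.i.d.\ examples, every $f\in\cF$ satisfies $R(f)\le\varphi(\hR(f))$ and $\hR(f)\le\varphi(R(f))$.
\end{lemma}

\section{ILESS}\label{sec:iless}

Let $u=\hR(\hf)$. ILESS keeps the hypotheses whose empirical risk exceeds $u$ by at most
\[
\big(a+\sqrt{au}\big)+\Big(a+\sqrt{a\,(u+a+\sqrt{au})}\Big).
\]
This radius equals $\varphi^2(u)-u$, so the algorithm can be stated as follows.

\begin{strategy}[ILESS \cite{GE}]\label{str:iless}
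Given a sample $S$ and $\delta$, form
\[
G(S,\delta)=\{f\in\cF:\hR(f)\le\varphi^2(\hR(\hf))\}.
\]
Abstain on $\DIS(G(S,\delta))$, and answer with $\hf$ elsewhere.
\end{strategy}

\begin{lemma}\label{lem:iless}
On the event of Lemma~\ref{lem:vc}, $G(S,\delta)$ contains every risk minimizer, and each $f\in G(S,\delta)$ satisfies
\begin{equation}\label{eq:excess}
R(f)-\nu\le10a+4\sqrt{a\nu}.
\end{equation}
\end{lemma}

\begin{proof}
For any minimizer $f^*$ and any $f\in G(S,\delta)$,
\begin{gather*}
\hR(f^*)\le\varphi(\nu)\le\varphi(R(\hf))\le\varphi^2(\hR(\hf)),\\
R(f)\le\varphi(\hR(f))\le\varphi^3(\hR(\hf))\le\varphi^3(\hR(f^*))\le\varphi^4(\nu).
\end{gather*}
Since $\sqrt{\varphi(u)}\le\sqrt u+\sqrt a$, the step from $\varphi^j(\nu)$ to $\varphi^{j+1}(\nu)$ is at most $(j+1)a+\sqrt{a\nu}$. Summing over $j=0,1,2,3$ gives $\varphi^4(\nu)-\nu\le10a+4\sqrt{a\nu}$.
\end{proof}

By \eqref{eq:tri} and $2\sqrt{a\nu}\le a+\nu$, any $f$ that satisfies \eqref{eq:excess} lies in
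\begin{equation}\label{eq:ball}
B\big(f^*,\,2\nu+10a+4\sqrt{a\nu}\big)\subseteq B(f^*,\,4\nu+12a).
\end{equation}
The corresponding radius in \cite[Section~4]{GE} is $2\nu+11a+6\sqrt{a\nu}$, so nothing is lost in the constants.

\begin{proof}[Proof of (ii)$\Rightarrow$(i)]
By Lemma~\ref{lem:iless}, ILESS is a PCS learner. With $a=a(m,\delta)$, with probability at least $1-\delta$,
\[
1-\Phi\le\Delta B(f^*,4\nu+12a)\le\theta(\nu+1/m)\,(4\nu+12a).
\]
By (ii), $\theta(\nu+1/m)\le p\big(\frac1{\nu+1/m}\big)\le p(m)$. Since $ma\le4d\ln(16em/\delta)$, this gives \eqref{eq:fast}.
\end{proof}

\section{From Selective Classification to the Disagreement Coefficient}\label{sec:sel}

\begin{lemma}\label{lem:lower}
For every $r>0$, the rejection mass $C$ of a PCS learner trained on at most $m$ examples satisfies
\begin{equation}\label{eq:lower}
\E\,C\;\ge\;\big(1-2\delta-m(\nu+r)\big)\,\Delta B(f^*,r).
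\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in\DIS(B(f^*,r))$ and choose $h\in B(f^*,r)$ with $h(x)\ne f^*(x)$. Let $S^h$ be the training sample $S$ with all its labels replaced by those of $h$. This is an i.i.d.\ sample from a distribution under which $h$ has risk zero, and so is a minimizer. Run the learner on $S$ and on $S^h$, with the same internal randomness if it uses any. If the run on $S$ answers at $x$, then one of the following occurs:
\begin{itemize}
\item the run on $S$ answers $h(x)$, which has probability at most $\delta$;
\item the run on $S^h$ answers $f^*(x)$, which has probability at most $\delta$;
\item $S\ne S^h$, which has probability at most $mR(h)\le m(\nu+r)$ by \eqref{eq:tri}.
\end{itemize}
Thus the learner abstains at $x$ with probability at least $1-2\delta-m(\nu+r)$. Integrate over $x\in\DIS(B(f^*,r))$.
\end{proof}

This argument does not change the marginal, so it also applies to a learner designed for $P_X$ alone.

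\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
We show that (ii) follows whenever a fast cost $C$ satisfies \eqref{eq:lower}. Let $\nu_0<r\le1/8$. Choose $P\in\cP$ with $\nu<r$, and take $\delta=r$ and $m=\lfloor1/(4r)\rfloor\ge1/(8r)$. The first factor in \eqref{eq:lower} is then at least $1/4$. Since $C\le1$, its mean is at most $\delta$ plus the right side of \eqref{eq:fast}. Hence
\[
\tfrac14\,\Delta B(f^*,r)\le\E\,C\le r+r\,p_1(1/r)+8r\,p_2(1/r^2).
\]
For $r>1/8$ we have $\Delta B(f^*,r)/r\le8$. As $p_1$ and $p_2$ are nondecreasing, it follows that
\[
\theta(r)\le8+4p_1(1/r)+32p_2(1/r^2)\qquad\text{for all }r>\nu_0 .
\]
The right side is bounded by a polylog in $1/r$.
\end{proof}

\section{Active-ILESS}\label{sec:active}

Active-ILESS runs ILESS on batches of doubling length and fills in the labels that it does not request.

\begin{strategy}[Active-ILESS \cite{GE}]\label{str:active}
Start with $G_0=\cF$. For $t=1,2,\dots$:
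\begin{enumerate}
\item If $x_t\in\DIS(G_{t-1})$, request its label. Otherwise give $x_t$ the label on which $G_{t-1}$ agrees. Store the labeled point.
\item If $t\in\{2,4,8,\dots\}$, set $G_t=G(\hat S,\delta/(2t))$, where $\hat S$ consists of the last $t/2$ stored points. Otherwise set $G_t=G_{t-1}$.
\end{enumerate}
\end{strategy}

Theorem~\ref{thm:main} concerns the first $m$ rounds. The optional rule that stops at a target accuracy is treated in Appendix~\ref{app:more}. For an update time $T\in\{2,4,8,\dots\}$, write $a_T=a(T/2,\delta/(2T))$.

\begin{lemma}\label{lem:active}
For any distribution that has a risk minimizer, the following holds with probability at least $1-\delta/2$. At every update time $T$, the set $G_T$ contains all risk minimizers, and its members satisfy \eqref{eq:excess} with $a=a_T$.
\end{lemma}

\begin{proof}
Condition on the first $T/2$ examples, and suppose that $G_{T/2}$ contains all minimizers, as it does for $T=2$. Let $f^*$ be any of them. The next $T/2$ stored points are i.i.d.\ from the distribution $P'$ obtained from $P$ by setting the label to $f^*(x)$ outside $\DIS(G_{T/2})$. Wherever this changes a label, the loss of $f^*$ drops by one, and no loss can drop by more. Writing $R'$ for the risk under $P'$, we get
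\begin{equation}\label{eq:relabel}
R'(f^*)\le\nu,\qquad 0\le R(f)-\nu\le R'(f)-R'(f^*)\quad\text{for all }f\in\cF.
\end{equation}
In particular, $f^*$ minimizes $R'$. Lemma~\ref{lem:iless} applied to $P'$, together with \eqref{eq:relabel}, gives both claims at time $T$ except with conditional probability $\delta/(2T)$. The probability that there is a first failure is therefore at most $\sum_T\delta/(2T)=\delta/2$.
\end{proof}

\section{From Active Learning to the Disagreement Coefficient}\label{sec:down}

\begin{proof}[Proof of (iii)$\Rightarrow$(ii)]
For $t\le m$, consider the rule that abstains on $\DIS(G_{t-1})$ and gives the common label of $G_{t-1}$ elsewhere. It is determined by the first $t-1$ examples, and by Lemma~\ref{lem:active} it is a PCS learner. So $\Delta G_{t-1}$ satisfies \eqref{eq:lower}. Since $x_t$ is independent of $G_{t-1}$,
\[
\E\,\frac{N_m}{m}=\frac1m\sum_{t=1}^m\E\,\Delta G_{t-1}.
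\]
Thus the fast cost $N_m/m$ also satisfies \eqref{eq:lower}, and Section~\ref{sec:sel} gives (ii).
\end{proof}

\section{From the Disagreement Coefficient to Active Learning}\label{sec:up}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
Put $\Lambda=16d\ln(16em^2/\delta)$ and $r_t=4\nu+12\Lambda/t$. For $3\le t\le m$, the last update before round $t$ occurs at a time $T\ge t/2$, so $a_T\le\Lambda/t$. On the event of Lemma~\ref{lem:active}, \eqref{eq:ball} then gives $G_{t-1}\subseteq B(f^*,r_t)$. This inclusion also holds for $t\le2$, where $r_t>1$. On that event, therefore,
\[
N_m\le Z:=\sum_{t=1}^m\mathbf 1\{x_t\in\DIS(B(f^*,r_t))\}.
\]
The regions in this sum are not random, so its terms are independent. With $\mu=\E Z$,
\[
\E\,2^Z=\prod_{t=1}^m\big(1+\Delta B(f^*,r_t)\big)\le e^{\mu}\le 2^{2\mu}.
\]
By Markov's inequality, $Z\le2\mu+\log_2(2/\delta)$ except with probability $\delta/2$. Also $\mu\le\theta(\nu+1/m)\sum_{t\le m}r_t$. Hence, with probability at least $1-\delta$,
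\[
N_m\le\theta(\nu+1/m)\,\big(8\nu m+24\Lambda\ln(em)\big)+\log_2(2/\delta).
\]
Dividing by $m$ and using $\theta(\nu+1/m)\le p\big(\frac1{\nu+1/m}\big)\le p(m)$ gives \eqref{eq:fast}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}

The rejection mass and the fraction of labels requested are both bounded, above and below, in terms of the one function $r\mapsto\Delta B(f^*,r)$. Polylogarithmic growth enters only in the final substitutions. The lower bound uses nothing about Active-ILESS except that its inferred labels are pointwise-competitive. It therefore applies to every stream-based learner that queries wherever some PCS learner abstains.

We have bypassed the auxiliary theorem on Batch-ILESS in \cite[Section~7]{GE} and do not reproduce its constants. Its conclusion that (iii) gives Batch-ILESS a fast rate still follows. That algorithm abstains on $\DIS(G_m)$, Lemma~\ref{lem:active} gives $G_m\subseteq B(f^*,r_m)$, and (iii) implies (ii).

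\appendix

\section{Proof of the Classical Convergence Bound}\label{app:vc}

This is the usual symmetrization argument \cite{AST}; see \cite{Por} for sharper statements. It uses three standard facts.
\begin{itemize}
\item On $2n\ge d$ points, $\cF$ realizes at most $(2en/d)^d$ labelings \cite{Sauer}.
\item For independent uniform signs $\xi_i$ and reals $c_i$, not all zero, $\Pr\{|\sum_i\xi_ic_i|>s\}\le2\exp(-s^2/(2\sum_ic_i^2))$ for all $s>0$ \cite{Hoef}.
\item A binomial variable has a median within distance $1$ of its mean \cite{KB}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
If $n<d$, then $a>1$ and the claim is trivial. Let $n\ge d$, and note that $na\ge4\ln(16e)>15$. Call $u,v\ge0$ \emph{close} if $(u-v)^2\le a(u+v)/2$. Solving the quadratic shows that close numbers satisfy $v\le u+a/2+\sqrt{au}$, and likewise with $u$ and $v$ exchanged.

Suppose the sample violates the lemma at $f$. Let $u=\hR(f)$, and let $v$ be the empirical risk of $f$ on a second, independent sample of size $n$. Given the first sample, each of the events $v\ge R(f)-1/n$ and $v\le R(f)+1/n$ has probability at least $1/2$. If $u$ and $v$ are close, these events imply, respectively,
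\begin{align*}
R(f)&\le u+a/2+\sqrt{au}+1/n\le\varphi(u),\\
u&\le R(f)+a/2+\sqrt{aR(f)}+1/n+\sqrt{a/n}\le\varphi(R(f)),
\end{align*}
because $1/n+\sqrt{a/n}<a/2$. One of these two conclusions is false. So the failure probability is at most twice the probability that the two empirical risks of some $f$ are not close.

Fix both samples and swap their $i$th examples with probability $1/2$, independently for each $i$. This preserves their joint law. For a given $f$, the sum $u+v$ is unchanged, and $n(u-v)=\sum_i\xi_ic_i$ with $\sum_ic_i^2\le n(u+v)$. Hence $u$ and $v$ fail to be close with probability at most $2e^{-na/4}$. A union bound over labelings shows that the lemma fails with probability at most $4(2en/d)^de^{-na/4}=4(\delta/8)^d\le\delta$.
\end{proof}

\section{Two Complements}\label{app:more}

Theorem~\ref{thm:main} does not depend on this appendix, which recovers two further statements of \cite{GE}.

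\paragraph{Stopping at a target accuracy.}
Given $\epsilon$, Active-ILESS stops at the first update with $\sigma:=\varphi^2(u)-u<\epsilon$ and returns $\hf$. Here $u=\hR(\hf)$ is computed on the current batch, and $a=a_T$. Work on the event from the proof of Lemma~\ref{lem:active}, and put $\nu'=R'(f^*)$. Then $u\le\varphi(\nu')$ and $\nu'\le R'(\hf)\le\varphi(u)$. Since $\varphi(v)-v$ increases with $v$,
\[
u-\nu'\le\varphi(\nu')-\nu'\le\varphi^2(u)-\varphi(u).
\]
With \eqref{eq:relabel}, this gives $R(\hf)-\nu\le\varphi(u)-\nu'\le\sigma$, so the output has excess risk below $\epsilon$. Since $\varphi^2(v)-v$ also increases with $v$,
\[
\sigma\le\varphi^3(\nu')-\varphi(\nu')\le\varphi^4(\nu')-\nu'\le10a_T+4\sqrt{a_T\nu}.
\]
The algorithm therefore stops after $O(w\ln(e+w))$ points, where $w=1/\epsilon+\nu/\epsilon^2$ and factors depending on $d$ and $\ln(1/\delta)$ are hidden. This is the passive example complexity of \cite[Section~6]{GE}.

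\paragraph{Radii below the noise level.}
The converse in \cite[Section~5]{GE} is stated for a fixed noisy distribution and also covers $r<\nu$. Its proof relabels only the set $\{h\ne f^*\}$ and asserts that $h$ becomes a minimizer. This is true when $\nu=0$, which suffices for the main equivalence, but it can fail under noise. For example, let all labels be $+1$, and let two points $z_1,z_2$ have masses $0.2$ and $0.1$. Take $\cF=\{f^*,f,h\}$ with error sets $\{z_2\}$, $\{z_1\}$ and $\{z_1,z_2\}$, respectively. After $z_1$ is relabeled, $f$ has risk $0$ and $h$ has risk $0.1$.

The statement is nevertheless true. We prove it by planting the test point in the distribution, much as one forces the label of an empirical minimizer by adding copies of a point \cite[Theorem~3.2]{BBHS}. Here we do use that the learner is PCS for every marginal.

\begin{proposition}
For $0<r<1$, a PCS learner trained on $m$ examples satisfies
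\[
\E[1-\Phi]\ge(1-2\delta-mr)\,\Delta B(f^*,r).
\]
Suppose moreover that under a fixed $P$, for all $m\le m_{\max}$ and all $\delta$, we have $1-\Phi\le q(m,1/\delta)/m$ with probability at least $1-\delta$, where $q\geq0$ is nondecreasing in both arguments. Then $\theta(r)\le8\,(q(1/r,1/r)+3)$ for all positive $r\ge1/m_{\max}$.
\end{proposition}

\begin{proof}
Take $x$ and $h$ as in Lemma~\ref{lem:lower}. For the first claim it suffices to show that the learner answers $f^*(x)$ at $x$ with probability at most $\delta+mr$.

Draw a pool of $M$ examples from $P$, and let $\eta=\sup_f|\hR(f)-R(f)|$ on this pool. By Lemma~\ref{lem:vc}, $\eta\to0$ in probability as $M\to\infty$. Let $Q$ yield $(x,h(x))$ with probability $r$, and a uniform member of the pool otherwise. It has finite support, so it has a risk minimizer. If $f(x)=f^*(x)$, then
\[
R_Q(f)-R_Q(h)\ge r-(1-r)(r+2\eta)\ge r^2-2\eta .
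\]
So when $\eta<r^2/2$, every minimizer under $Q$ agrees with $h$ at $x$, and the learner trained on $Q$ answers $f^*(x)$ with probability at most $\delta$.

In a sample of size $m$ from $Q$, replace each planted draw and each repeated pool index by a fresh example from $P$. Averaged over the pool, the result is an i.i.d.\ sample from $P$. It differs from the original sample with probability at most $mr+m^2/M$. Letting $M\to\infty$ proves the first claim.

For the second claim, let $s>r$. If $s\ge1/12$, then $\Delta B(f^*,s)/s\le12$. Otherwise take $\delta=s$ and $m=\lfloor1/(2s)\rfloor\le m_{\max}$, so that $5/12\le ms\le1/2$. The first claim at radius $s$ gives
\[
\tfrac13\,\Delta B(f^*,s)\le s+\tfrac{12}5\,s\,q(1/r,1/r).
\]
In both cases $\Delta B(f^*,s)/s\le8\,(q(1/r,1/r)+3)$.
\end{proof}

\end{document}
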